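\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\bf Utilitarian Distortion with Competing Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic social choice mechanisms that receive the rankings of the agents together with $t$ \emph{competing} predictions of their unit-sum values, and must perform well whenever any one of the predictions is accurate. In single-winner voting, a second prediction already removes all asymptotic benefit for mechanisms with bounded robustness. One-sided matching is very different. For $n$ agents and every $t$, we show that the best possible consistency is
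\[
\Theta\Big(\min\Big\{t,\ n^{3/2}\sqrt{\log(2+t/n^{3/2})},\ n^2\Big\}\Big),
\]
and that it can be achieved together with optimal robustness. Predictions therefore remain useful until there are exponentially many of them. If each prediction covers only the top $k$ values of every agent, the best consistency is $\Theta(n/k+t\sqrt{n/k})$ for $t\le k/2$, so polynomially many predictions can be as good as a single one. Our analysis also shows that Random Serial Dictatorship is an asymptotically optimal ordinal mechanism at every confidence level, and not only in expectation.
\end{abstract}

\section{Introduction}
Collective decisions are usually based on rankings, although their quality depends on the cardinal values behind the rankings. The resulting loss of social welfare is measured by the \emph{distortion} \citep{PR06,BCH15}. For deterministic mechanisms and unit-sum values the loss is large: $\Theta(m^2)$ when electing one of $m$ candidates \citep{CP11,CNPS17}, and $\Theta(n^2)$ when matching $n$ agents to $n$ items \citep{ABFV22}.

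\citet{FKV25} proposed to supplement the rankings with a \emph{prediction} of the values. A mechanism is then judged by its \emph{consistency}, which is its distortion when the prediction is accurate, and by its \emph{robustness}, which is its distortion in general. For voting, they achieve consistency $m$ with robustness $m^3$. For matching, they achieve consistency $1$ with robustness $n^2$, and they show that the optimal consistency is $\Theta(n/k)$ when only the top $k$ values of each agent are predicted.

These results assume that the designer has settled on one cardinal reading of the rankings. Yet the same rankings can be scored by different surveys or different statistical models, and the scores may disagree completely about who has strong preferences. A randomized mechanism can follow one of $t$ such predictions at random and lose a factor of $t$. A deterministic mechanism must find a single outcome that is good under all of them. With one prediction, this is ordinary welfare maximization. With all conceivable predictions, it is the purely ordinal problem. We ask what happens in between.
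\begin{quote}
Given the rankings and $t$ competing predictions of the values, how well can a deterministic mechanism perform when one of them is accurate? How many predictions does it take before they are worth no more than the rankings?
\end{quote}

\subsection{Our Contribution}
For voting, the answer is short (Theorem~\ref{thm:voting}). With two predictions, bounded robustness forces consistency $\Omega(m^2)$. With three, this bound holds for every mechanism.

Our main results concern one-sided matching. Let $\con(n,t,k)$ be the best consistency achievable with $t$ predictions of the top $k$ values of every agent. We prove the following tight bounds, all of which are achieved with robustness $n^2$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Predictions & $\con(n,t,k)$ & Theorems\\\hline
$k=n$, any $t$ & $\Theta\big(\min\{t,\ n^{3/2}\sqrt{\log(2+t/n^{3/2})},\ n^2\}\big)$ & \ref{thm:upper}, \ref{thm:lower}\\
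any $k$, $t\le k/2$ & $\Theta\big(n/k+t\sqrt{n/k}\big)$ & \ref{thm:trunc-upper}, \ref{thm:trunc-lower}\\
$k=1$, any $t$ & $\Theta\big(\min\{tn,\ n^2\}\big)$ & \ref{thm:top}\\\hline
\end{tabular}
\end{center}

With full predictions, the loss is linear up to $t\approx n^{3/2}$ and then almost stops growing. It is $O(n^{3/2}\sqrt{\log n})$ for any polynomial number of predictions, and it is $o(n^2)$ exactly when $t=2^{o(n)}$. Thus three valuation profiles witness the worst-case distortion of voting, whereas matching needs exponentially many. For both $k=1$ and $k=n$, a moderate number $t$ of predictions multiplies the consistency by $\Theta(t)$. Intermediate values of $k$ behave better: up to $\min\{k/2,\sqrt{n/k}\}$ predictions cost only a constant factor.

Our main mechanism starts from a random serial dictatorship, identifies the predictions that it may serve badly, and inserts extra assignments on their behalf. A prediction with optimal welfare $L$ can be rescued as long as it is attended to before about $L$ items are gone. We show that it needs rescuing with probability only $O(L/D)$, where $D$ is the target consistency. The two occurrences of $L$ cancel, which lets us meet all the deadlines simultaneously.

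The same estimates give a result that does not involve predictions (Theorem~\ref{thm:rsd}). For $D\ge\sqrt n$, Random Serial Dictatorship (RSD) loses more than a factor $D$ with probability at most $O(\sqrt n/D)\cdot e^{-\Omega(D^2/n^3)}$. Up to the two constants, no randomized ordinal mechanism has a smaller worst-case failure probability, for any $D$ between $\sqrt n$ and a constant multiple of $n^2$.

\subsection{Related Work and Discussion}
The closest work is that of \citet{FKV25}, whose model is the case $t=1$ of ours. A single prediction has also been used in metric voting \citep{BFGT24}, in metric matching \citep{HR26}, and in strategyproof house allocation \citep{CSV24}. A separate line of work obtains reliable cardinal information through queries \citep{ABFV22,ES25,AFV26}. Our mechanisms make no queries and never learn which prediction is accurate.

Multiple predictions have been studied for online problems \citep{GP19,AGKP22}, where the input gradually reveals which predictor to trust, and as a way to speed up matching algorithms whose input is known \citep{DILMV22}. We are not aware of earlier work on them in the distortion literature. Our problem is also one of robust optimization over a finite set of scenarios. For minimization objectives, optimizing the average scenario is a standard $t$-approximation \citep{ABV09}. Welfare maximization admits no such general guarantee, and our bounds need both the common rankings and the normalization (Remark~\ref{rem:assumptions}).

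\citet{FFZ14} proved that RSD has distortion $\Theta(\sqrt n)$ with respect to its expected welfare, and that this is optimal among ordinal mechanisms. They show that the expected welfare is at least $1$, and also $\Omega(\OPT^2/n)$. Our Lemmas~\ref{lem:Y} and~\ref{lem:Z} are tail versions of these two arguments. Our lower bounds build on the gadget behind the $\Omega(n^2)$ bound of \citet{ABFV22}, which has a common first choice and contested second choices. There, the values are chosen after the matching, whereas we must commit to a short list of profiles beforehand. We also use three standard tools: the round-robin argument from fair division, the sparsity of vertex solutions of linear programs, and universal hashing \citep{CW79}.

\section{Preliminaries}
There is a set $N$ of $n\ge2$ agents. In voting they evaluate $m$ candidates, and an outcome is a candidate. In one-sided matching they evaluate $n$ items, and an outcome is a bijection $\mu$ from agents to items. Each agent $i$ has a strict ranking $\succ_i$. A \emph{valuation profile} $\bv$ gives each agent non-negative values $v_i(\cdot)$ that sum to $1$ and are non-increasing along her ranking. All the valuation profiles of an instance refer to the same rankings.

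We write $\SW(z|\bv)$ for the total value of outcome $z$, and $\OPT(\bv)=\max_z\SW(z|\bv)$. In matching, $v_i[r]$ is the value of agent $i$ for her $r$-th choice, with $v_i[r]=0$ for $r>n$. Note that $v_i[1]\ge1/n$ and $\OPT(\bv)\le n$.

\subsection{Mechanisms with Competing Predictions}
A \emph{$k$-truncated prediction} $\hat\bv$ lists the top $k$ values of every agent in some valuation profile. Any profile that agrees with it is a \emph{completion} of $\hat\bv$. A \emph{full} prediction is an entire valuation profile.

A mechanism maps the rankings and $t$ predictions $\hat\bv^1,\dots,\hat\bv^t$ to an outcome $z$. Mechanisms are deterministic unless we say otherwise. The \emph{robustness} of a mechanism is the supremum of $\OPT(\bv)/\SW(z|\bv)$ over all inputs and all true profiles $\bv$. Its \emph{consistency} is the same supremum, restricted to the case where $\bv$ is a completion of at least one prediction. Predictions may be repeated, so $\con(n,t,k)$ is non-decreasing in $t$. All asymptotic notation hides absolute constants.

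In matching, robustness needs no separate treatment, as observed by \citet[Lemma 4.1]{FKV25}. If no agent holds her first choice, let every agent point to the holder of her first choice, and trade along a cycle. Nobody loses value under any profile, and the welfare becomes at least $1/n$. So every mechanism can be given robustness $n^2$ without harming its consistency, and in particular $\con(n,t,k)\le n^2$. Robustness $o(n^2)$ is impossible, since fixing the predicted values to $1/n$ gives an ordinal mechanism, which has distortion $\Omega(n^2)$ \citep{ABFV22}. We will also use the bound $\con(n,1,k)=\Omega(n/k)$ of \citet[Theorem 4.7]{FKV25}.

\subsection{Two Tail Bounds}
\begin{lemma}\label{lem:tails}
\begin{enumerate}
\item[(i)] Let $(a_{i\ell})$ be an $s\times s$ matrix with entries in $[0,1]$, let $\sigma$ be a uniformly random permutation of $[s]$, and let $S=\sum_\ell a_{\sigma(\ell)\ell}$. Then $\Pr[S<1]\le\exp(1-\frac25\E S)$.
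\item[(ii)] Let $X_1,\dots,X_b\in[0,1]$ be random variables, each with conditional expectation at least $\alpha$ given the past. Then $\Pr[\sum_\ell X_\ell<\eps]\le\exp(\eps-\frac35b\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\citet{CLL06} proved that the permanent of an $s\times s$ matrix is at most $s!/s^{s/2}$ times the product of the Euclidean norms of its columns. Apply this to the matrix $(e^{-a_{i\ell}})$. Since $e^{-2x}\le1-\frac45x$ on $[0,1]$, we get
\[
\E e^{-S}\le\prod_\ell\Big(\frac1s\sum_ie^{-2a_{i\ell}}\Big)^{1/2}\le\exp\Big(-\frac25\E S\Big).
\]
Similarly, $e^{-x}\le1-\frac35x$ on $[0,1]$ gives $\E e^{-\sum_\ell X_\ell}\le\exp(-\frac35b\alpha)$. Both claims follow from Markov's inequality.
\end{proof}

\section{Voting with Competing Predictions}
Plurality has distortion $O(m^2)$ without any predictions \citep{CP11}. A variation of the construction of \citet[Theorem 3.1]{FKV25} shows that competing predictions do not improve on this.

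\begin{theorem}\label{thm:voting}
With two full predictions, every voting mechanism with bounded robustness has consistency $\Omega(m^2)$. With three, every voting mechanism has consistency $\Omega(m^2)$.
\end{theorem}
\begin{proof}
Let $h=\lfloor m/4\rfloor\ge1$. There are $2h$ voters, candidates $a_1,\dots,a_{2h}$, and a set $Z$ of at least $m/2$ further candidates, one of which is $o$. Voter $i$ ranks $a_i$ first, $o$ second, then the rest of $Z$, and then all other candidates.

In $\bv^1$, each voter $i\le h$ spreads her value evenly over $Z\cup\{a_i\}$, and each voter $i>h$ has value $1/2$ for each of her top two candidates. In $\bv^2$ the two halves exchange roles. In $\bv^3$ every voter has value $1$ for her first choice.

Candidate $o$ has welfare at least $h/2$ in both $\bv^1$ and $\bv^2$, while each $a_i$ has welfare at most $2/m$ in one of them. If both are predicted, electing some $a_i$ gives consistency at least $hm/4$. Every candidate in $Z$ has welfare $0$ in $\bv^3$. Electing such a candidate gives unbounded robustness, and unbounded consistency if $\bv^3$ is predicted too.
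\end{proof}

\section{One-sided Matching with Competing Predictions}

\subsection{Predicting the Valuation Profile}
We build a matching by \emph{reserving} items for agents, with at most one action at each time $\tau=1,2,\dots$. There are two kinds of action.
\begin{itemize}
\item A \emph{turn} of agent $i$ reserves for her the unreserved item that she ranks highest.
\item A \emph{repair} for a profile $\bv$ refers to a fixed optimal matching $\mu_\bv$ for $\bv$. Among the agents $i$ for whom $\mu_\bv(i)$ is unreserved, it chooses one who maximizes $v_i(\mu_\bv(i))$, and reserves that item for her.
\end{itemize}
Actions have no effect once all items are reserved. An agent may collect several reservations. In the end she keeps the one she ranks highest, and the items that are not kept go to the agents without reservations. Let $\mu$ be the resulting matching.

Since all profiles share the rankings, the item that an agent keeps is at least as valuable as each of her reservations under \emph{every} profile. In particular,
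\begin{equation}\label{eq:turn}
\text{if agent $i$ has a turn by time $\tau$, then } v_i(\mu(i))\ge v_i[\tau]\text{ for every }\bv.
\end{equation}
Repairs are effective provided that they start early enough.

\begin{lemma}\label{lem:repair}
Let $\sigma\le\OPT(\bv)/2$ and $K$ be positive integers. If, for every $z\ge1$, the $z$-th repair for $\bv$ occurs by time $\sigma+K(z-1)$, then $\SW(\mu|\bv)\ge\OPT(\bv)/(2K)$.
\end{lemma}
\begin{proof}
Let $w_1\ge\dots\ge w_n$ be the values of the pairs of $\mu_\bv$, and let $w_r=0$ for $r>n$. Fewer than $\tau$ items are reserved before time $\tau$, so a repair by that time secures value at least $w_\tau$. Different repairs for $\bv$ serve different agents. Since every $w_r\le1$,
\[
\SW(\mu|\bv)\ge\sum_{z\ge1}w_{\sigma+K(z-1)}\ge\frac1K\sum_{r\ge\sigma}w_r\ge\frac{\OPT(\bv)-\sigma}{K}.\qedhere
\]
\end{proof}

The turns will follow an ordering $\pi$ of the agents. We use two estimates of the welfare that they generate. The first is
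\[
Y(\bv,\pi)=\sum_{\ell=1}^nv_{\pi(\ell)}[8\ell-7].
\]
By \eqref{eq:turn}, the welfare is at least $Y(\bv,\pi)$ whenever each $\pi(\ell)$ has a turn by time $8\ell-7$. The second is $Z_b(\bv,\pi)$, the total value of agents $\pi(2),\dots,\pi(b+1)$ in the serial dictatorship with order $\pi$, where the agents successively take their favorite remaining items. In particular, $Z_0=0$.

In the next two lemmas, $\pi$ is uniformly random. The first one contains the key estimate. If few agents have a small top value, then the first agent is unlikely to be one of them. If many do, then they reliably generate welfare in small increments.

\begin{lemma}\label{lem:Y}
Let $\mathcal E$ be an event with $\Pr[\mathcal E\mid\pi(1)=i]\le\eta$ for every agent $i$. For every profile $\bv$ and every $\eps>0$,
\[
\Pr[Y(\bv,\pi)<\eps\text{ and }\mathcal E]\le56\,\eps\sqrt\eta.
\]
\end{lemma}
\begin{proof}
The probability is at most $\min\{1,\eta\}\le\sqrt\eta$, so we may assume that $\eps<1/16$. Call agent $i$ \emph{flat} if $v_i[1]<\eps$, and let $f$ be the number of flat agents. The event $Y<\eps$ requires $\pi(1)$ to be flat. We may therefore assume that $f\ge1$, which implies $1/n<\eps$.

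Every agent has $\sum_{\ell\ge1}v_i[8\ell-7]\ge1/8$, so every flat agent has $\sum_{\ell\ge2}v_i[8\ell-7]\ge1/16$. Condition on a flat $\pi(1)$. Apply Lemma~\ref{lem:tails}(i) to the other $n-1$ agents and positions, with entries $v_i[8\ell-7]/\eps$ for flat agents and $0$ for the rest. The resulting sum is at most $Y/\eps$, and its expectation is at least
\[
x=\frac{f-1}{16\eps(n-1)}.
\]
Hence the conditional probability that $Y<\eps$ and $\mathcal E$ both hold is at most $\min\{\eta,e^{1-2x/5}\}\le\sqrt\eta\,e^{1/2-x/5}$. The probability that $\pi(1)$ is flat is
\[
\frac fn\le\frac1n+\frac{f-1}{n-1}\le\eps+16\eps x\le8\eps(1+2x).
\]
The claim follows because $(1+2x)e^{1/2-x/5}\le10e^{-2/5}<7$ for all $x\ge0$.
\end{proof}

\begin{lemma}\label{lem:Z}
Let $L=\OPT(\bv)$, and let $0\le b\le L/4$ be an integer. For every agent $i$ and every $\eps>0$,
\[
\Pr[Z_b(\bv,\pi)<\eps\mid\pi(1)=i]\le\exp(\eps-0.3\,bL/n).
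\]
\end{lemma}
\begin{proof}
When $\pi(\ell)$ is drawn, for $2\le\ell\le b+1$, at most $b$ agents and $b$ items are gone. The pairs of $\mu_\bv$ that are still intact have total value at least $L-2b\ge L/2$. So the conditional expected value of $\pi(\ell)$ for the item she takes is at least $L/(2n)$. Now apply Lemma~\ref{lem:tails}(ii).
\end{proof}

Our mechanism has two parameters, a target $D$ and an integer $b\ge0$. Let $L_j=\OPT(\hat\bv^j)$. We say that prediction $j$ is \emph{neglected} by $\pi$ if
\[
L_j>D/n,\qquad Y(\hat\bv^j,\pi)<L_j/D,\qquad\text{and}\qquad Z_b(\hat\bv^j,\pi)<L_j/D.
\]
Let $\Phi(\pi)$ be the sum of $1/L_j$ over the neglected predictions. The mechanism chooses an ordering with small $\Phi$ and repairs the neglected predictions, starting with the most urgent. See Mechanism~\ref{mech}.

\begin{algorithm}[ht]
\caption{Serial dictatorship with repairs}\label{mech}
\SetKwInOut{Input}{Input}
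\Input{Rankings, full predictions $\hat\bv^1,\dots,\hat\bv^t$, parameters $D$ and $b$}
$\pi\gets$ the lexicographically first ordering with $\Phi(\pi)\le1/32$\;
Sort the predictions neglected by $\pi$ in non-decreasing order of $L_j$\;
Let steps $1,\dots,b+1$ be turns of $\pi(1),\dots,\pi(b+1)$\;
Let steps $b+2,b+4,\dots$ be repairs, cycling through the neglected predictions\;
Let steps $b+3,b+5,\dots$ be turns of $\pi(b+2),\dots,\pi(n)$\;
Execute step $s$ at time $s$, leaving steps without an action idle\;
\Return the resulting matching $\mu$\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
Mechanism~\ref{mech} is well defined and has consistency at most $D$ in each of the following cases:
\begin{enumerate}
\item[(a)] $D=3600\,t$ and $b=0$;
\item[(b)] $D=3600\,n^{3/2}\sqrt{\ln(2+t/n^{3/2})}\le n^2$ and $b=\lfloor D/(16n)\rfloor$.
\end{enumerate}
In case (a), the guarantee survives the insertion of other actions, provided that each step $s$ is executed by time $4s-3$.
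\end{theorem}
\begin{proof}
We first show that $\E\Phi(\pi)\le1/64$ for a uniformly random $\pi$. By Markov's inequality, at least half of all orderings then satisfy $\Phi(\pi)\le1/32$.

In case (a), Lemma~\ref{lem:Y} with $\eta=1$ shows that prediction $j$ is neglected with probability at most $56L_j/D$. Hence $\E\Phi\le56t/D\le1/64$.

In case (b), we have $D\ge100n$, and so $b\ge D/(32n)$. Consider a prediction with $L_j>D/n$. Then $b\le L_j/16$. By Lemma~\ref{lem:Z}, the probability that $Z_b(\hat\bv^j,\pi)<L_j/D$, conditioned on any value of $\pi(1)$, is at most
\[
\exp\Big(\frac{L_j}D-\frac{0.3\,DL_j}{32n^2}\Big)\le\exp\Big(-\frac{DL_j}{120n^2}\Big)\le\exp\Big(-\frac{D^2}{120n^3}\Big).
\]
Use the last quantity as $\eta$ in Lemma~\ref{lem:Y}, and let $x=t/n^{3/2}$. We obtain
\[
\E\Phi\le\frac{56t}D\exp\Big(-\frac{D^2}{240n^3}\Big)\le\frac{56}{3600\sqrt{\ln2}}\cdot\frac x{(2+x)^2}\le\frac1{64}.
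\]

We now show that $\SW(\mu|\hat\bv^j)\ge L_j/D$ for every $j$. The turn at time $1$ secures welfare $1/n$. The turn of $\pi(\ell)$ occurs by step $2\ell-1$, and hence by time $8\ell-7$, so the welfare is at least $Y(\hat\bv^j,\pi)$. It is also at least $Z_b(\hat\bv^j,\pi)$. This is trivial in case (a), and in case (b) the first $b+1$ actions are those of the serial dictatorship. These three bounds cover all predictions that are not neglected.

Suppose that $\kappa$ predictions are neglected, and that $j$ is the $r$-th of them in the sorted order. Then $r/L_j\le\Phi(\pi)\le1/32$, so $L_j\ge32r$. Taking $r=\kappa$ shows that $\kappa\le\min\{t,n/32\}$, and thus $16\kappa\le D$ in both cases. The $z$-th repair for prediction $j$ is step $b+2r+2\kappa(z-1)$, so it occurs by time
\[
(4b+8r)+8\kappa(z-1).
\]
Here $4b\le D/(4n)<L_j/4$ and $8r\le L_j/4$. Lemma~\ref{lem:repair} gives $\SW(\mu|\hat\bv^j)\ge L_j/(16\kappa)\ge L_j/D$.
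\end{proof}

Together with $\con(n,t,n)\le n^2$, this proves the upper bound for full predictions. Since $\Phi$ is efficiently computable and half of all orderings qualify, sampling finds a matching with the same guarantee in expected polynomial time.

\begin{remark}\label{rem:assumptions}
Both assumptions on the predictions are needed. Without normalization, take two profiles that each have a single positive value, held by different agents for the same item. Every matching has welfare $0$ in one of them. Without common rankings, $2\lceil\log_2n\rceil$ unit-sum profiles have the same effect. Fix two items $a,a'$, and give the agents distinct binary labels. For each bit position and each bit value, take the profile in which the agents with that bit value want only $a$ and the others want only $a'$. The holders of $a$ and $a'$ differ in some bit, so in some profile both hold the wrong item.
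\end{remark}

We next show that the bound is tight for every $t$. One construction covers the entire range.

\begin{lemma}\label{lem:grid}
Let $\lambda,h,Q$ be positive integers with $8\lambda h^2\le n$ and $Q\le n$. There are rankings and a list of $8h2^\lambda Q$ valuation profiles such that every matching $\mu$ satisfies
\[
\OPT(\bv)/\SW(\mu|\bv)\ge\lambda hQ/8
\]
for at least a $1/(2^{\lambda+1}Q)$ fraction of the profiles $\bv$ in the list.
\end{lemma}
\begin{proof}
Arrange $8\lambda h^2$ of the agents in a grid with $\lambda h$ rows and $8h$ columns. All $n$ agents rank an item $a$ first, and the agents of row $r$ rank an item $d_r$ second, where $d_1,\dots,d_{\lambda h}$ are distinct. Split the rows into $\lambda$ bands of $h$ rows each. A \emph{cell} is the intersection of a band and a column. Also partition $N$ into sets $F_1,\dots,F_Q$ of size at most $2n/Q$.

The list has one profile for each $q\in[Q]$, each column $c$, and each set $B$ of bands:
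\begin{itemize}
\item the agents of column $c$ in the bands of $B$ have value $1/2$ for each of their top two items;
\item all other agents of $F_q$ have value $1/n$ for every item;
\item all remaining agents have value $1$ for $a$.
\end{itemize}

Given $\mu$, mark every cell that contains the holder of one of $a,d_1,\dots,d_{\lambda h}$. At most $2\lambda h$ cells are marked, so at least $4h$ columns have at most $\lambda/2$ marked cells. Take any such column $c$. Let $B$ be the set of bands whose cell in column $c$ is unmarked, and let $F_q$ contain the holder of $a$.

In the corresponding profile, the agents of the first and third types get value $0$. Hence $\SW(\mu|\bv)\le|F_q|/n\le2/Q$. Giving the agents of the first type their second choices yields welfare at least $|B|h/2\ge\lambda h/4$. We have found $4h$ entries of the list with the claimed ratio.
\end{proof}

\begin{theorem}\label{thm:lower}
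For all $n$ and $t$, $\con(n,t,n)=\Omega\big(\min\{t,\ n^{3/2}\sqrt{\log(2+t/n^{3/2})},\ n^2\}\big)$.
\end{theorem}
\begin{proof}
We may assume that $n\ge8$ and $t\ge16$. We use the list of Lemma~\ref{lem:grid} as the predictions.

If $t\le16n^{3/2}$, take $\lambda=1$, $h=\min\{\lfloor t/16\rfloor,\lfloor\sqrt{n/8}\rfloor\}$, and $Q=\min\{n,\lfloor t/(16h)\rfloor\}$. The list has length $16hQ\le t$, and the consistency is at least $hQ/8=\Omega(\min\{t,hn\})=\Omega(t)$.

Otherwise, take $\lambda=\min\{\lfloor\log_2(t/(8n^{3/2}))\rfloor,\lfloor n/8\rfloor\}$, $h=\lfloor\sqrt{n/(8\lambda)}\rfloor$, and $Q=n$. The list has length at most $8n^{3/2}2^\lambda\le t$, and the consistency is at least $\lambda hn/8=\Omega(n^{3/2}\sqrt\lambda)$.
\end{proof}

\begin{remark}
For $t\le\sqrt n$, randomization does not help even in expectation, by a variant of the instance of \citet[Lemma 8]{FFZ14}. Take a $t\times t$ grid of agents in which row $r$ ranks $d_r$ first. In prediction $c$, the agents of column $c$ value only their first choices, and everyone else has uniform values. Each optimum is at least $t$, while the welfare of any matching, averaged over the predictions, is at most $2$.
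\end{remark}

\subsubsection*{The Tail of Random Serial Dictatorship}
RSD is the serial dictatorship with a uniformly random order. The lemmas above show that the whole tail of its welfare ratio is optimal among ordinal mechanisms.

\begin{theorem}\label{thm:rsd}
There is a constant $C$ such that, for every profile $\bv$ and every $D\ge\sqrt n$, the outcome $\mu$ of RSD satisfies
\[
\Pr\Big[\frac{\OPT(\bv)}{\SW(\mu|\bv)}>D\Big]\le C\,\frac{\sqrt n}D\exp\Big(-\frac{D^2}{50n^3}\Big).
\]
Conversely, let $\sqrt n\le D\le n^2/250$. For every randomized ordinal mechanism, there is a profile on which this probability is at least $\frac{\sqrt n}{250D}\exp(-5000D^2/n^3)$.
\end{theorem}
\begin{proof}
Let $L=\OPT(\bv)=y\sqrt n$, $b=\lfloor L/4\rfloor$, and $\eps=L/D\le y$. The welfare of RSD is at least $\max\{1/n,Y,Z_b\}$. The probability is therefore $0$ unless $L>D/n$, that is, unless $y^2>D^2/n^3$. By Lemma~\ref{lem:Z}, we can apply Lemma~\ref{lem:Y} to the event $Z_b<\eps$ with $\eta=\exp(y+0.3-0.075y^2)$. This bounds the probability by
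\[
56\,\frac{y\sqrt n}D\exp(y/2+0.15-0.0375y^2)\le C\,\frac{\sqrt n}D\,e^{-y^2/50},
\]
which proves the first claim.

For the converse, we use Lemma~\ref{lem:grid} with some $\lambda\le n/8$ and $h=\lfloor\sqrt{n/(8\lambda)}\rfloor\ge\sqrt{n/\lambda}/6$. By averaging over the list, on some profile the ratio is at least $Q\sqrt{\lambda n}/48$ with probability at least $1/(2^{\lambda+1}Q)$.

If $D\le n^{3/2}/50$, take $\lambda=1$ and $Q=\lceil50D/\sqrt n\rceil\le51D/\sqrt n$. Otherwise, take $Q=n<50D/\sqrt n$ and $\lambda=\lceil2500D^2/n^3\rceil\le5000D^2/n^3\le n/8$. In both cases the ratio exceeds $D$, and the probability is as claimed.
\end{proof}

A union bound over this tail gives consistency only $O(t\sqrt n)$. The repairs are what remove the factor $\sqrt n$ in Theorem~\ref{thm:upper}(a).

\subsection{Predicting Truncated Profiles}
A truncated prediction may have infinitely many completions, so Theorem~\ref{thm:upper} does not apply directly. We bound each completion by a part that the prediction guarantees, plus a remainder. Mechanism~\ref{mech} handles the guaranteed parts, and one small set of agents handles all $t$ remainders at once.

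\begin{theorem}\label{thm:trunc-upper}
For $1\le t\le k/2$ and $k\le n$, $\con(n,t,k)=O(n/k+t\sqrt{n/k})$.
\end{theorem}
\begin{proof}
Let $g^j_i[r]$ be the minimum of $v_i[r]$ over the completions $\bv$ of $\hat\bv^j$. It is non-increasing in $r$, and it equals the predicted value for $r\le k$. Let $M^j_i=\sum_rg^j_i[r]\le1$ and $\gamma=\frac14\sqrt{k/n}$.

We claim that $M_i^j\ge\gamma$. This is clear if the predicted values of agent $i$ sum to at least $\gamma$. Otherwise, $\hat v^j_i[k]<\gamma/k=1/(4\sqrt{kn})$. For $r\le\lceil\sqrt{kn}\rceil$, the first $r-1$ values of any completion then sum to at most $\gamma+1/4\le1/2$, so $g^j_i[r]\ge1/(2n)$. Hence $M_i^j\ge\sqrt{kn}/(2n)\ge\gamma$.

Define the valuation profile $\bu^j$ by $u^j_i[r]=g^j_i[r]/M^j_i$, and let $T_j=\sum_i\hat v^j_i[k]$. Every completion $\bv$ of $\hat\bv^j$ satisfies $\gamma u_i^j[r]\le v_i[r]\le u^j_i[r]+\hat v^j_i[k]$. So, for every matching $\mu$,
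\begin{equation}\label{eq:split}
\SW(\mu|\bv)\ge\gamma\,\SW(\mu|\bu^j)\qquad\text{and}\qquad\OPT(\bv)\le\OPT(\bu^j)+T_j.
\end{equation}

Let $\beta=\lceil k/4\rceil$. Consider the linear program that minimizes $\sum_ix_i$ over $x\in[0,1]^N$ subject to
\[
\sum_ix_i\,\hat v^j_i[k]\ge\beta T_j/n\qquad\text{for all }j\in[t].
\]
The constant vector $\beta/n$ is feasible, so the optimum is at most $\beta$. An optimal vertex has at most $t$ fractional coordinates. If it has any, then at most $\beta-1$ of its coordinates equal $1$. In either case its support $S$ has size at most $\beta-1+t\le3k/4$, and so $|S|\le\lfloor3k/4\rfloor=k-\beta$.

Run Mechanism~\ref{mech} on $\bu^1,\dots,\bu^t$ with the parameters of Theorem~\ref{thm:upper}(a), but pause it during times $\beta+1,\dots,k$ to give each agent of $S$ a turn. A step $s>\beta$ is delayed by $k-\beta\le3(s-1)$, so the theorem applies and $\SW(\mu|\bu^j)\ge\OPT(\bu^j)/(3600t)$. By \eqref{eq:turn}, every completion $\bv$ of $\hat\bv^j$ also satisfies
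\[
\SW(\mu|\bv)\ge\sum_{i\in S}\hat v_i^j[k]\ge\frac{kT_j}{4n}.
\]
Now \eqref{eq:split} gives $\OPT(\bv)\le(3600t/\gamma+4n/k)\cdot\SW(\mu|\bv)$.
\end{proof}

For the lower bound, a fixed partition of the agents as in Lemma~\ref{lem:grid} is no longer enough, because the mechanism could give all the highly ranked items to one part. We use a different partition for each column.

\begin{theorem}\label{thm:trunc-lower}
For $1\le t\le k/2$ and $k\le n$, $\con(n,t,k)=\Omega(n/k+t\sqrt{n/k})$.
\end{theorem}
\begin{proof}
The bound $\Omega(n/k)$ already holds for $t=1$, and it implies the claim for bounded $t$. So we assume that $t\ge8$, which gives $n\ge16$, and we prove the bound $\Omega(t\sqrt{n/k})$. Let $P$ be a prime in $[\sqrt n,2\sqrt n]$, and set
\[
s=\min\{t,P\}\ge4,\qquad L=\lfloor s/4\rfloor,\qquad Q=\lfloor t/s\rfloor,\qquad p=\lceil\sqrt{kn}\rceil.
\]
Then $Ls\le n$, $LQ=\Omega(t)$, and $L,Q\le k\le p\le n$.

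\medskip\noindent\textbf{The partitions.}
There are $s$ maps $\varphi_c:N\to[Q]$ such that any two agents have the same image under at most an $8/Q$ fraction of them. This is trivial if $Q=1$. Otherwise, $s=P$ and $Q\le P$. Give the agents distinct pairs $(\alpha_i,\alpha'_i)\in\mathbb F_P^2$, and split $\{0,\dots,P-1\}$ into $Q$ intervals of size at most $2P/Q$. For $c\in\mathbb F_P$, let $\varphi_c(i)$ be the interval that contains $\alpha_ic+\alpha_i'c^2 \bmod P$. Two agents collide only if the difference of their polynomials takes one of fewer than $4P/Q$ values. This difference is non-constant and has degree at most $2$, so it takes each value at most twice.

\medskip\noindent\textbf{The instance.}
Fix an order of the items that begins with $a,d_1,\dots,d_L$. Arrange $Ls$ of the agents in a grid with $L$ rows and one column for each map $\varphi_c$. All agents follow the fixed order, except that those of row $r$ move $d_r$ up to second place. There is one prediction for each column $c$ and each $q\in[Q]$, for a total of $sQ\le t$:
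\begin{itemize}
\item the agents of column $c$ have value $1/2$ for each of their top two items;
\item all other agents with $\varphi_c(i)=q$ have value $1/p$ for each of their top $k$ items;
\item all remaining agents have value $1$ for $a$.
\end{itemize}

\noindent\textbf{The analysis.}
Let $\mu$ be the output of the mechanism. Set $\omega_i=1/p$ if agent $i$ ranks $\mu(i)$ among her top $k$ items, $\omega_i=1/n$ if she ranks it in positions $k+1,\dots,p$, and $\omega_i=0$ otherwise. The values of an agent of the second type can be completed so that she gets at most $\omega_i$. If $\mu(i)$ is not among her top $p$ items, we give each of those items value $1/p$. Otherwise, we spread her remaining value evenly over her last $n-k$ items.

For every $r$, at most $r+L$ agents hold one of their top $r$ items. Hence
\[
\sum_i\omega_i\le\frac{k+L}p+\frac{p+L}n\le6\sqrt{k/n}.
\]
Let $i^*$ be the holder of $a$, and let $W_c$ be the sum of $\omega_i$ over the agents with $\varphi_c(i)=\varphi_c(i^*)$. Since $Q\le k$, the average of $W_c$ over the columns is at most
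\[
\frac1p+\frac8Q\cdot6\sqrt{k/n}\le\frac{49}Q\sqrt{k/n}.
\]
At most $L+1\le s/2$ columns contain a holder of one of $a,d_1,\dots,d_L$. So some other column $c$ has $W_c\le98\sqrt{k/n}/Q$. In the prediction indexed by $c$ and $q=\varphi_c(i^*)$, the agents of the first and third types get value $0$. This prediction therefore has a completion with $\SW(\mu|\bv)\le W_c$, while $\OPT(\bv)\ge L/2$. The ratio is $\Omega(LQ\sqrt{n/k})=\Omega(t\sqrt{n/k})$.
\end{proof}

Finally, we settle the case where only the top values are predicted. The result shows that the restriction on $t$ in Theorem~\ref{thm:trunc-upper} cannot simply be dropped.

\begin{theorem}\label{thm:top}
For all $n$ and $t$, $\con(n,t,1)=\Theta(\min\{tn,n^2\})$.
\end{theorem}
\begin{proof}
For the upper bound, it suffices to achieve consistency $4tn$. Let $L$ be the largest optimal welfare of any completion of any prediction, attained by a profile $\bv^*$ and a matching $\mu^*$. Let $R$ be the set of agents with $v^*_i(\mu^*(i))\ge L/(2n)$. The other agents contribute at most $L/2$, so $|R|\ge L/2$. Each $i\in R$ ranks $\mu^*(i)$ in position at most $2n/L$.

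Call $i\in R$ \emph{low} for prediction $j$ if $\hat v^j_i[1]<L/(4n)$. In any completion of $\hat\bv^j$, such an agent has total value at most $1/2$ for the items she prefers to $\mu^*(i)$, and thus value at least $1/(2n)$ for $\mu^*(i)$. Call a prediction \emph{sparse} if fewer than $|R|/t$ agents are low for it. Some $i^*\in R$ is not low for any sparse prediction. We output $\mu^*$, after swapping the items of $i^*$ and the holder of her first choice.

Under any completion of a sparse prediction, $i^*$ alone gets at least $L/(4n)$. Under any completion of another prediction, at least $|R|/t$ agents get at least $1/(2n)$ each in $\mu^*$. At most one of them loses in the swap. Agent $i^*$ now gets at least $1/n$, which covers this agent's share as well as her own. So the welfare is at least $|R|/(2tn)\ge L/(4tn)$.

For the lower bound, let $Q=\min\{t,n\}$. Since $\con(n,1,1)=\Omega(n)$, we may assume that $Q\ge4$ and that $n$ is large. All agents rank $a$ first and $a'$ second. Form $\lfloor n/2\rfloor$ disjoint pairs of agents, and let each pair rank its own distinct item third. Partition $N$ into sets $F_1,\dots,F_Q$ of size at most $\lceil n/Q\rceil$. Prediction $q$ gives top value $1/n$ to the agents of $F_q$, who must then have uniform values, and top value $1/2$ to everyone else.

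Given a matching, let $F_q$ contain the holder of $a$. Complete prediction $q$ outside $F_q$ as follows. The holder of $a'$ spreads her remaining value evenly. An agent who holds her third choice has values $(\frac12,\frac12,0,\dots)$. Every other agent has values $(\frac12,\frac14,\frac14,0,\dots)$. The welfare of the matching is at most $(|F_q|+1)/n\le3/Q$. On the other hand, at least $\lfloor n/2\rfloor-\lceil n/4\rceil-1$ pairs avoid both $F_q$ and the holder of $a'$. Each of them has a member with value $1/4$ for the item of the pair. So the optimum is $\Omega(n)$, and the ratio is $\Omega(Qn)$.
\end{proof}

\section{Conclusion and Open Problems}
We determined the cost of disagreement between predictions for deterministic mechanisms. In voting, two or three predictions are already no better than none. In matching, the common rankings make it possible to serve many predictions with a single outcome, and we obtained the optimal consistency for every number of full predictions.

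For truncated predictions, the range $1<k<n$ with $t>k/2$ remains open. It would also be useful to find the ordering in Mechanism~\ref{mech} in deterministic polynomial time. Finally, our repairs rely on the fact that a pair's value belongs to one agent, who can keep the best of several reservations. In two-sided matching the two sides may disagree about which reservation to keep, and it would be interesting to know whether that problem behaves like voting or like one-sided matching.

\end{document}
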